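# ALIGNMENT AND LOCAL ELASTICITY IN TWO-LAYER NEURAL NETWORKS THROUGHOUT TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alignment and Local Elasticity describe how training reshapes the features of classes that a network has never seen. Earlier work relates both to the *train-unseen similarity*, but only after one gradient step and only for a polynomial surrogate of the features. We prove this relation for the true features and extend it to the whole training trajectory. Suppose the activation is a sigmoid and the training classes are symmetric about an axis. Then Alignment increases with the similarity after any number of steps of any size, up to an error that does not grow with time. The same holds for Elasticity measured modulo the sign symmetry of the neurons. For two-class mixtures with a large enough constant number of samples per dimension, we determine the order of Alignment uniformly in time. For training sets without symmetry, we identify the similarity that governs both scores over bounded horizons at the maximal learning-rate scale. Finally, we show that two large steps can reverse the law for plain Elasticity, and that Alignment never increases with the variance of the unseen class, contrary to the earlier claim.

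## 1 INTRODUCTION

Features learned by a classifier are routinely reused on new classes, as in metric learning and linear probing. A theory of this practice should say which new classes are affected by training, how strongly, and whether the effect survives as training continues.

The paper *Emergence of Alignment and Local Elasticity in Two-Layer Neural Networks*, cited below as [EALE], addresses the first two questions. It takes one gradient step with learning rate $n^{\alpha}$, $\alpha<1/2$, and replaces the features by a truncated Hermite expansion. For an unseen class $\mathcal N(\mu,\Sigma)$, it expresses the training contribution to both scores through $|\beta^\top\mu|$ and $\beta^\top\Sigma\beta$, where $\beta$ is the data-label covariance. It then states that the scores grow with both quantities.

Two issues remain. The coefficients in these expressions can have either sign, so growth does not follow from the formulas alone. Also, each neuron moves by $o(1)$ in this regime, so the analysis ends before the training loss has fallen appreciably. We resolve both issues with arguments that need no expansion of the activation.

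### 1.1 RELATED WORKS

**Conjugate Kernel** One-step feature learning in the proportional regime was analyzed by Ba et al. (2022) and Moniri et al. (2024). Dandi et al. (2024) treat the maximal learning rate, and Demir & Doğan (2025) treat Gaussian mixtures. Young et al. (2026) show that ordinary-power expansions of the features can miss variance corrections. Moniri & Hassani (2026) analyze a second step below the maximal rate. These works concern spectra and regression errors after one or two steps.

**Alignment Structure** The closest work after [EALE] is Yoo et al. (2025). They allow several classes and study Cohesion, which is the Alignment score, together with Separability. They again use one step and a polynomial surrogate. Galanti et al. (2022) transfer neural collapse to new classes drawn from the same population as the training classes. Our unseen class is fixed and need not come from such a population.

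**Local Elasticity** He & Su (2020) observed that an update mainly affects inputs that resemble the training input, and Dan et al. (2021) followed this effect through training. We use the feature-level score of [EALE].

**Symmetry and Mean-Field Limits** The use of orthogonal equivariance of a learning rule goes back at least to Ng (2004). Hajjar & Chizat (2022) use data symmetries to reduce infinite-width population dynamics. We apply this idea at finite width and sample size. Our coupling for general data follows the propagation-of-chaos argument of Mei et al. (2019), and monotonicity of Elasticity rests on Anderson (1955).

### 1.2 OVERVIEW

Let $F_t(x)=\sigma(W_t^\top x)\in\mathbb R^N$ be the feature after $t$ steps, and let $x,x'\sim\mathcal N(\mu,\Sigma)$ be independent. Expectations include the initialization, and also the training set when it is random. The scores $\mathcal A_1,\mathcal E_1$ below are those of [EALE] divided by $N$.

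**Definition 1.1** (Alignment score). $\mathcal A_t(\mu)=\frac1N\mathbb E[F_t(x)^\top F_t(x')]$.

**Definition 1.2** (Elasticity scores). With $D$ ranging over diagonal sign matrices,
$$\mathcal E_t(\mu)=\tfrac1N\mathbb E\|F_t(x)-F_0(x)\|^2,\qquad \mathcal E^\pm_t(\mu)=\tfrac1N\mathbb E\min_D\mathbb E_x\|F_t(x)-DF_0(x)\|^2 .$$

For odd $\sigma$, negating the incoming and outgoing weights of a neuron leaves the network unchanged. The score $\mathcal E^\pm$ ignores such changes.

Let $\tau=N^{-1/2}\sum_{k<t}\eta_k$ be the elapsed training time, where the $\eta_k$ are the learning rates, and put $\bar\tau=\min(1,\tau)$. The setting of [EALE] has $t=1$ and $\tau\to0$.

**Theorem 1.3** (Informal version of Theorems 4.2–4.4). *Let $\sigma$ be a sigmoid, such as $\tanh$.*

1. *Suppose the training classes are symmetric about an axis $\xi$, and let $m=\xi^\top\mu$. For all $t$ and all learning rates, $\mathcal A_t$ and $\mathcal E_t^\pm$ are strictly increasing functions of $|m|$, up to an error $C\|\mu\|/\sqrt d$.*
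2. *Suppose also that the data are a two-class mixture with $n\ge C_0d$, and that $\eta_k\le\sqrt{N/\log N}/C_0$. Then Alignment has order $\min\{1,\bar\tau^2m^2\}$ uniformly in time. The gain in $\mathcal E_t^\pm$ has the same order for bounded $\tau$.*
3. *For any training set with $\|X\|=O(\sqrt n)$ and bounded $\tau$, the scores depend on $\mu$ only through reweighted data-label covariances, up to a vanishing error.*

The sign correction is negligible for one step up to the maximal scale, and for any number of steps when $\tau$ is small. Section 5 shows that it cannot be dropped in general.

## 2 PROBLEM STATEMENTS

**Notations** We write $\|\cdot\|$ for the Euclidean or operator norm. Averages over neurons are $\langle h_j\rangle=\frac1N\sum_jh_j$, and $\|r\|_n^2=\frac1n\sum_i\|r_i\|^2$ averages over training samples. Fix $K\ge1$. Constants $C,c>0$ depend only on $K$, the activation and the loss, and subscripts mark further dependence. We write $A\asymp B$ if $cB\le A\le CB$. Throughout, $d\ge3$, $\delta=\min(d,N)^{-1/2}$, and $\xi\in\mathbb R^d$ is a fixed unit vector.

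### 2.1 PROBLEM SETTINGS

**Training Data** The inputs $x_i$ are the rows of $X\in\mathbb R^{n\times d}$, and the labels are $y_i\in\{\pm1\}$. Put $\beta=\frac1nX^\top y$, which is $\sqrt N$ times the vector of [EALE]. Our bounds are non-asymptotic and include the proportional regime $n\asymp d\asymp N$.

**Evaluation Data** The unseen class is $\mathcal N(\mu,\Sigma)$, with deterministic parameters and $K^{-1}I\preceq\Sigma\preceq KI$.

**Network Structure** The output is $f_t(x)=\langle a_j\sigma(x^\top w_j^t)\rangle\in\mathbb R^2$. The weights $w_j^0\sim\mathrm{Unif}(\mathbb S^{d-1})$ and $a_j\sim\mathcal N(0,I_2)$ are independent of each other and of the data. This is the network of [EALE]. We write $(w^t,a)$ for the first neuron.

**Optimization Problem** The loss is $L=\frac1n\sum_i\ell(y_if(x_i))$. The same data are reused in every update $W_{t+1}=W_t-\eta_t\sqrt N\,\nabla_WL$, and the rates $\eta_t>0$ are deterministic. With $\gamma_t=\eta_t/\sqrt N$ and $r_i^t=-\nabla\ell(y_if_t(x_i))$, the update is
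$$w_j^{t+1}=w_j^t+\gamma_tU(w_j^t,a_j,r^t),\qquad U(w,a,r)=\frac1n\sum_i(a^\top r_i)\,\sigma'(x_i^\top w)\,y_ix_i. \tag{1}$$
We write $\tau=\tau_t=\sum_{k<t}\gamma_k$.

**Assumption 2.1** (Activation Function). *The activation is $C^2$, and $\sigma,\sigma',\sigma''$ are bounded. We call it a **sigmoid** if it is also odd and $\sigma'$ is positive and nonincreasing on $[0,\infty)$.*

**Assumption 2.2** (Loss). *The function $\ell\ge0$ is convex and $C^2$ with bounded Hessian, and $r_*=-\nabla\ell(0)\ne0$. We put $\alpha_j=r_*^\top a_j$.*

This covers the squared loss $\frac12\|z-(1,-1)\|^2$ of [EALE] and the cross-entropy $\log(1+e^{z_2-z_1})$.

**Assumption 2.3** (Training Data Structure). *Each statement names which of the following it uses.*

- **(B)** *The training set is fixed and $\|X\|\le K\sqrt n$.*
- **(S)** *Some group of orthogonal maps fixes $\xi$, acts irreducibly on $\xi^\perp$, and preserves the law of the training set when applied to all inputs.*
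- **(M)** *We have $d\le Kn$ and $y_ix_i=\nu+g_i$, where $\nu=\|\nu\|\xi$ and $K^{-1}\le\|\nu\|\le K$. The $g_i$ are i.i.d., and $-g_i$ has the law of $g_i$. Every unit projection of $g_i$ has sub-Gaussian norm and density at most $K$.*

**Note 2.4** (Examples). Condition (B) holds with high probability for independent inputs of bounded sub-Gaussian norm when $d=O(n)$. Isotropic Gaussian, spherical and ball-shaped classes centered at $\pm\nu$ satisfy (S), and also (M) when $\|\nu\|\asymp1$ and $d=O(n)$. Classes with exchangeable coordinates satisfy (S) with $\xi=\mathbf 1/\sqrt d$. Thus (S) covers all three synthetic datasets of [EALE].

Under (S) or (M), $\mathbb E\beta$ is a multiple of $\xi$. For independent samples with bounded covariance, $\beta^\top\mu=(\mathbb E\beta)^\top\mu+O_{\mathbb P}(\|\mu\|/\sqrt n)$. So when $\mathbb E\beta\neq0$, the number $|\xi^\top\mu|$ is the normalized train-unseen similarity.

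## 3 ANALYSIS OF FEATURES ALONG THE TRAJECTORY

We first determine how the mean preactivation $\mu^\top w^t$ depends on $\mu$. We then study how one neuron turns this number into a score.

### 3.1 STRUCTURE OF THE TRAINED WEIGHTS

For a fixed training set, define an auxiliary neuron by $\omega^0=w^0$ and
$$\omega^{t+1}=\omega^t+\gamma_tU(\omega^t,a,\bar r^t),\qquad \bar r_i^t=-\nabla\ell\big(y_i\,\mathbb E[a\,\sigma(x_i^\top\omega^t)]\big).$$
Its conditional mean is a reweighted data-label covariance:
$$\beta_t(a)=\mathbb E[\omega^t\mid a]=\frac1n\sum_i\Big(\sum_{k<t}\gamma_k\,a^\top\bar r_i^k\;\mathbb E[\sigma'(x_i^\top\omega^k)\mid a]\Big)y_ix_i .$$
Since $\bar r_i^0=r_*$, one step gives $\beta_1(a)=\tau\alpha\tilde\beta$, where $\alpha=r_*^\top a$ and $\tilde\beta=\frac1n\sum_i\mathbb E[\sigma'(x_i^\top w^0)]\,y_ix_i$.

**Proposition 3.1** (General data). *Under (B), if $\tau\le T$, then*
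$$\mathbb E\big(\mu^\top(w^t-w^0-\beta_t(a))\big)^2\le C_T\,\tau^2\delta^2\|\mu\|^2 .$$

**Proposition 3.2** (Symmetric data). *Under (S), for all $t$ and all learning rates,*
$$\mathbb E\,\frac{\big(\mu^\top w^t-(\xi^\top\mu)(\xi^\top w^t)\big)^2}{\max(1,\|w^t\|)^2}\le\frac{\|\mu\|^2}{d-1}.$$

Both proofs are in Appendix C. The next result, proved in Appendix D, shows that fitting the noise never erases the learned direction.

**Proposition 3.3** (Persistence of the signal). *Assume (M) and let $\sigma$ be a sigmoid. There are constants $C_0,\tau_*>0$ with the following property. Suppose that*

- *$d,N\ge C_0$ and $\tau\ge C_0\delta$;*
- *every $\eta_k$ is at most $\sqrt{N/\log N}/C_0$;*
- *either $\tau\le\tau_*$ or $n\ge C_0d$.*

*Then, with probability at least $c$,*
$$|\xi^\top w^t|\ge c\,\bar\tau\max(1,\|w^t\|)\qquad\text{and}\qquad\|w^t\|\le C\sqrt{1+\tau}.$$

In the proportional regime, the conditions on $\eta_k$ and the bound $\tau\ge C_0\delta$ hold for every learning rate of [EALE], repeated any number of times.

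### 3.2 SCORES OF A SINGLE NEURON

Given the weights, let $(Z_0,Z_1)=(g^\top w^0,g^\top w^t)$ with $g\sim\mathcal N(0,\Sigma)$. Let $Q$ be the covariance matrix of this pair. It does not depend on $\mu$. Define
$$\Psi^{\mathcal A}(s_0,s_1)=\big(\mathbb E_Z\sigma(s_1+Z_1)\big)^2,\qquad \Psi_{\mp}(s_0,s_1)=\mathbb E_Z\big(\sigma(s_1+Z_1)\mp\sigma(s_0+Z_0)\big)^2,$$
and put $\Psi^{\mathcal E}=\Psi_-$ and $\Psi^{\mathcal E^\pm}=\min(\Psi_-,\Psi_+)$. The neurons are exchangeable, so each of the three scores $\mathcal S$ satisfies
$$\mathcal S_t(\mu)=\mathbb E\,\Psi^{\mathcal S}(\mu^\top w^0,\mu^\top w^t). \tag{2}$$
Set $\Phi^{\mathcal S}(s)=\Psi^{\mathcal S}(0,s)$, $\Lambda=\max(1,\sqrt{Q_{11}})$ and $q(s)=\min(1,s^2/\Lambda^2)$.

**Lemma 3.4** (Monotonicity). *For a sigmoid, $\Phi^{\mathcal A}$ and $\Phi^{\mathcal E^\pm}$ are even and strictly increasing in $|s|$, with*
$$\Phi^{\mathcal A}(s)\asymp q(s),\qquad c\,q(s)/\Lambda\le\Phi^{\mathcal E^\pm}(s)-\Phi^{\mathcal E^\pm}(0)\le C\,q(s).$$
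*If $Q_{01}\ge0$, then $\Phi^{\mathcal E}=\Phi^{\mathcal E^\pm}$.*

The proof is in Appendix E.

## 4 EMERGENCE AND PERSISTENCE OF ALIGNMENT AND LOCAL ELASTICITY

**Condition 4.1** (for Theorems 4.2 and 4.3). *Either (S) holds, or $\mu$ is a multiple of $\xi$. The number of steps and the learning rates are arbitrary. Put $m=\xi^\top\mu$, $u=\xi^\top w^t$, $\varepsilon=\|\mu\|/\sqrt d$, and*
$$A_t(m)=\mathbb E\Phi^{\mathcal A}(mu),\qquad E_t(m)=\mathbb E\Phi^{\mathcal E}(mu),\qquad E_t^\pm(m)=\mathbb E\Phi^{\mathcal E^\pm}(mu).$$

**Theorem 4.2** (Alignment). *Assume Condition 4.1.*

*(a) For every activation in Assumption 2.1, $|\mathcal A_t(\mu)-A_t(m)|\le C\varepsilon$.*

*(b) For a sigmoid, $A_t$ is even and strictly increasing in $|m|$, and*
$$|\mathcal A_t(\mu)-A_t(m)|\le C\varepsilon\big(\sqrt{A_t(m)}+\varepsilon\big). \tag{3}$$

*(c) Under the hypotheses of Proposition 3.3, uniformly in $t$ and $m$,*
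$$A_t(m)\asymp\min\{1,\bar\tau^2m^2\}.$$

**Theorem 4.3** (Local Elasticity). *Assume Condition 4.1.*

*(a) For every activation in Assumption 2.1, $|\mathcal E_t(\mu)-E_t(m)|\le C\varepsilon$.*

*(b) For a sigmoid, $E_t^\pm$ is even and strictly increasing in $|m|$. The right side of (3) bounds both $|\mathcal E_t(\mu)-E_t(m)|$ and $|\mathcal E_t^\pm(\mu)-E_t^\pm(m)|$.*

*(c) Under the hypotheses of Proposition 3.3,*
$$\frac{c\,A_t(m)}{\sqrt{1+\tau}}\le E_t^\pm(m)-E_t^\pm(0)\le C\,A_t(m).$$

*(d) Under the same hypotheses, $0\le E_t-E_t^\pm\le C_p\tau^p$ for every $p\ge1$. If $\tau\le c$, then also $E_t(m)-E_t(0)\asymp A_t(m)$.*

In the setting of part (c), the error (3) is of lower order than $A_t(m)$ once $\min(1,\bar\tau|m|)\gg\varepsilon$. This includes the small learning rates of [EALE] whenever $|m|\asymp\|\mu\|\asymp1$.

**Theorem 4.4** (Training sets without symmetry). *Assume (B) and $\tau\le T$. For $\mathcal S\in\{\mathcal A,\mathcal E\}$, and also for $\mathcal S=\mathcal E^\pm$ if $\sigma$ is odd,*
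$$\big|\mathcal S_t(\mu)-\mathbb E\Phi^{\mathcal S}(\beta_t(a)^\top\mu)\big|\le C_T(1+\|\mu\|^2)\,\delta(\tau+\delta). \tag{4}$$
*Now let $\sigma$ be a sigmoid. The main terms for $\mathcal A$ and $\mathcal E^\pm$ increase under any change of $\mu$ that increases $|\beta_t(a)^\top\mu|$ for almost every $a$. For $t=1$, both $\mathcal A_1$ and the plain score $\mathcal E_1$ are, within the error (4), strictly increasing functions of $|\tilde\beta^\top\mu|$. Each of these functions exceeds its value at zero by an amount $\asymp_T\min\{1,\tau^2(\tilde\beta^\top\mu)^2\}$.*

The three proofs are in Appendix F.

**Note 4.5** (Recovering $\beta$). The weight $\mathbb E\sigma'(x_i^\top w^0)$ is a $C$-Lipschitz function of $\|x_i\|/\sqrt d$. If $\frac1n\sum_i(\|x_i\|-\sqrt d)^2\le K$, it follows that $\|\tilde\beta-\kappa\beta\|\le C/\sqrt d$, where $\kappa=\mathbb E\sigma'(\sqrt d\,\xi^\top w^0)$. Then $\kappa\beta$ can replace $\tilde\beta$ within the error (4). This is the similarity law of [EALE] for the true features, up to and including $\eta\asymp\sqrt N$.

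**Note 4.6** (Other optimizers and more classes). Apart from strictness, parts (a) and (b) use only exchangeability of the neurons and orthogonal equivariance of training. They therefore also hold with minibatches, momentum, weight decay or a trained second layer. With more classes, suppose the group fixes a subspace $V$ pointwise and is irreducible on $V^\perp$. The same proofs apply with $(P_V\mu)^\top w^t$ in place of $mu$ and $\dim V^\perp$ in place of $d$. They give monotonicity along every ray of $V$.

## 5 COUNTEREXAMPLES

The following results, proved in Appendix G, show where the law stops.

**Proposition 5.1** (Variance and activation). *Let the training data, $t$ and the learning rates be arbitrary.*

*(i) For a sigmoid, $\mathcal A_t(\mu)$ is nonincreasing in $\Sigma$ in the positive semidefinite order.*

*(ii) For $\sigma(z)=ze^{-z^2}$, the function $m\mapsto\mathcal A_t(m\xi)$ is not monotone on $[0,\infty)$.*

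For a fixed training set, adding a positive multiple of $\beta\beta^\top$ to $\Sigma$ raises $\beta^\top\Sigma\beta$, but by (i) it cannot raise Alignment. The growth in $\beta^\top\Sigma\beta$ stated in [EALE] therefore fails for the true features. The activation in (ii) is admissible in [EALE], so some shape condition on $\sigma$ is needed for monotonicity at all $m$.

**Proposition 5.2** (Two steps separate the phenomena). *Take $\sigma=\tanh$, the squared loss, i.i.d. $y_ix_i\sim\mathcal N(\xi,I)$, $\Sigma=I$ and $\gamma_0=1/2$. There are constants $\gamma_1,m,C_1,c>0$ such that, whenever $d,N,n/d\ge C_1$,*
$$\mathcal A_2(m\xi)\ge\mathcal A_2(0)+\tfrac12\qquad\text{and}\qquad\mathcal E_2(m\xi)\le\mathcal E_2(0)-c .$$

## 6 CONCLUSION

For symmetric training classes, train-unseen similarity governs the true features at every stage of training. In the mixture setting of Proposition 3.3, Alignment grows quadratically in elapsed time until it saturates, and then keeps its order permanently. The gain in Elasticity has the same order early in training. Later it stays monotone modulo neuron signs, while the plain score can reverse.

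## A LIMITATIONS AND FUTURE WORKS

The all-time results need symmetric training classes or an unseen mean on the axis. Beyond time $\tau_*$, the lower bounds also need $n\ge C_0d$. We do not know whether the factor $\sqrt{1+\tau}$ in Theorem 4.3(c) is sharp, or whether plain Elasticity stays monotone over long horizons with small steps. Singular $\Sigma$ is not covered. Neither are unbounded activations such as ReLU, which Yoo et al. (2025) allow in their surrogate.

## B STANDARD FACTS AND BASIC ESTIMATES

We use the following known results.

- **Poincaré inequality.** An $L$-Lipschitz function of a uniform point on $\mathbb S^{d-1}$ has variance at most $L^2/(d-1)$.
- **Anderson (1955).** If $Z$ is a centered Gaussian vector, $B$ is a symmetric convex set and $v$ is a vector, then $\mathbb P(Z+sv\in B)$ is nonincreasing in $|s|$.
- **Price (1958).** Let $(Z_0,Z_1)$ be a centered Gaussian pair with fixed variances, and let $\varphi_0,\varphi_1$ have two bounded derivatives. The derivative of $\mathbb E\varphi_0(Z_0)\varphi_1(Z_1)$ with respect to the covariance is $\mathbb E\varphi_0'(Z_0)\varphi_1'(Z_1)$.
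- **Operator norm** (the net argument of Vershynin, 2018, Theorem 4.4.5). An $n\times d$ matrix with independent centered rows of sub-Gaussian norm at most $K$ has norm at most $C(\sqrt n+\sqrt d+s)$ with probability at least $1-2e^{-s^2}$.
- **Half-spaces** (Vershynin, 2018, Theorem 8.3.23). For $n$ i.i.d. points in $\mathbb R^d$, the largest difference between the empirical and true probability of a half-space has expectation at most $C\sqrt{d/n}$.

Put $R=1+\langle\|a_j\|\rangle$. Since $\sigma$ is bounded and $\nabla\ell$ is Lipschitz, $\|r_i^t\|\le CR$ and $\|\bar r_i^t\|\le C$. Hence (1) gives
$$\|w_j^t-w_j^0\|\le C\tau\|a_j\|\,R\,\|X\|/\sqrt n . \tag{5}$$
Under (B) or (M), it follows that $\mathbb E\|w^t-w^0\|^p\le C_p\tau^p$ for every $p\ge1$.

If $\|X\|\le C\sqrt n$, then $\|\frac1nX^\top h\|\le C\|h\|_n$ and $\|Xv\|_n\le C\|v\|$. Therefore
$$\|U(w,a,r)-U(w',a,r')\|\le C\|a\|\Big(\|r-r'\|_n+\max_i\|r_i'\|\,\|w-w'\|\Big), \tag{6}$$
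$$\|f_W-f_{W'}\|_n\le C\big\langle\|a_j\|\,\|w_j-w_j'\|\big\rangle. \tag{7}$$

## C PROOFS OF PROPOSITIONS 3.1 AND 3.2

*Proof of Proposition 3.1.* Fix $a$. By (6) and induction, the map $w^0\mapsto\omega^t-w^0$ has Lipschitz constant at most $e^{C\tau\|a\|}-1$. Its mean is $\beta_t(a)$, so the Poincaré inequality gives
$$\mathbb E\big(\mu^\top(\omega^t-w^0-\beta_t(a))\big)^2\le C_T\tau^2\|\mu\|^2/d .$$
It remains to show that
$$\mathbb E\|w^t-\omega^t\|^2\le C_T\tau^2/N. \tag{8}$$

Let $\omega_j^t$ be the auxiliary neuron started from $(w_j^0,a_j)$. These neurons are i.i.d. Put
$$\Delta_j^t=\|w_j^t-\omega_j^t\|,\qquad D_t=\|r^t-\bar r^t\|_n,\qquad I_t=\sum_{k<t}\gamma_kD_k .$$
By (6), $\Delta_j^{k+1}\le(1+C\gamma_k\|a_j\|)\Delta_j^k+C\gamma_k\|a_j\|D_k$. Thus $\Delta_j^k\le b_jI_k$ for $k\le t$, where $b_j=C\|a_j\|e^{CT\|a_j\|}$.

Let $e_k$ be the $\|\cdot\|_n$-distance between $(\langle a_j\sigma(x_i^\top\omega_j^k)\rangle)_i$ and its expectation. Independence gives $\mathbb Ee_k^2\le C/N$, and (7) gives
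$$D_k\le Ce_k+C\langle\|a_j\|b_j\rangle I_k .$$

Let $\Omega$ be the event that $\langle b_j^2+\|a_j\|^2\rangle$ exceeds its mean by at most $1$. On $\Omega$, the discrete Grönwall inequality gives $I_t\le C_T\sum_{k<t}\gamma_ke_k$. Hence $\mathbb E[\mathbf 1_\Omega\langle(\Delta_j^t)^2\rangle]\le C_T\tau^2/N$.

A fourth-moment bound gives $\mathbb P(\Omega^c)\le C_T/N^2$, and we always have $\Delta_j^t\le C\tau\|a_j\|R$. By Cauchy–Schwarz, $\Omega^c$ also contributes at most $C_T\tau^2/N$. Exchangeability yields (8). ∎

*Proof of Proposition 3.2.* Apply a group element $O$ to all inputs and all initial weights. This preserves their joint law, and by (1) it replaces $w^t$ by $Ow^t$. With $P$ the projection onto $\xi^\perp$, the symmetric matrix
$$\mathbb E\big[Pw^t(Pw^t)^\top/\max(1,\|w^t\|)^2\big]$$
therefore commutes with the group. Its eigenspaces are invariant, so it is a scalar on $\xi^\perp$. Its trace is at most $1$, so this scalar is at most $1/(d-1)$. Evaluating its quadratic form at $\mu$ gives the claim. ∎

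## D PROOF OF PROPOSITION 3.3

The early steps lower the loss by a constant, and the loss never rises again. Uniform convergence then forces many neurons to stay correlated with $\xi$.

Put $z_i=y_ix_i$ and $U_j^k=U(w_j^k,a_j,r^k)$. Since $\sigma$ is odd, $y_if(x_i)=f(z_i)$. The constant $C_0$ is chosen last, and no other constant depends on it.

**Step 1: a good event.** Let
$$\Gamma=\langle\alpha_j\,\xi^\top U(w_j^0,a_j,r_*)\rangle=\frac1n\sum_i\langle\alpha_j^2\sigma'(z_i^\top w_j^0)\rangle\,\xi^\top z_i .$$
Summands that share neither index are independent, so $\operatorname{Var}\Gamma\le C(1/n+1/N)\le C\delta^2$. Replacing $z_i^\top w_j^0$ by $g_i^\top w_j^0$ changes $\mathbb E\Gamma$ by $O(d^{-1/2})$. Since $g_1$ is symmetric and $\sigma'$ is even,
$$\mathbb E\Gamma=\|r_*\|^2\|\nu\|\,\mathbb E\sigma'(g_1^\top w^0)+O(d^{-1/2}).$$
The first term is at least $c$, because $|g_1^\top w^0|\le C$ with probability at least $1/2$.

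Up to an additive constant, $\sigma(z^\top w)$ is an integral of half-space indicators against the finite measure $\sigma'(s)\,ds$. By Appendix B and Markov's inequality, the following hold together with probability at least $1/2$, for some constant $c_*>0$:
$$\|X\|\le C\sqrt n,\quad \langle\|a_j\|^4\rangle\le C,\quad \max_j\|a_j\|\le C\sqrt{\log N},\quad \langle(\xi^\top w_j^0)^4\rangle\le C\delta^4,$$
$$\|f_0\|_n\le C\delta,\quad \Gamma\ge2c_*,\quad \sup_w\Big|\frac1n\sum_i\sigma(z_i^\top w)-\mathbb E_z\sigma(z^\top w)\Big|\le C\sqrt{d/n}.$$
We work on this event from now on.

**Step 2: early drift and descent.** By (5) and (7), $\|r^k-r_*\|_n\le C(\delta+\tau_k)$. Then (6) gives $|\langle\alpha_j\xi^\top U_j^k\rangle-\Gamma|\le C(\delta+\tau_k)$. So there is $\tau_*\in(0,1]$ such that
$$\langle\alpha_j\,\xi^\top U_j^k\rangle\ge c_*\quad\text{whenever }\tau_k\le\tau_*. \tag{9}$$

At $W_k$, the derivative of $L$ in a direction $(v_j)$ is $-\langle v_j^\top U_j^k\rangle$. At every $W$, the second derivative in that direction is at most
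$$C\langle\|a_j\|\|v_j\|\rangle^2+C\langle\|a_j\|\|v_j\|^2\rangle\le C\sqrt{\log N}\,\langle\|v_j\|^2\rangle .$$
The bound on the learning rates therefore gives
$$L(W_{k+1})\le L(W_k)-\tfrac12\gamma_k\langle\|U_j^k\|^2\rangle\quad\text{for all }k. \tag{10}$$

**Step 3: correlation at time $t$.** Put $\rho_j=|\xi^\top w_j^t|/\max(1,\|w_j^t\|)$ and $B_j=(1+\|a_j\|)^2$. We claim that
$$\langle B_j\rho_j\rangle\ge c\bar\tau. \tag{11}$$

Suppose first that $\tau\le\tau_*$. Summing (9) gives $\langle\alpha_j\xi^\top w_j^t\rangle\ge c_*\tau-C\delta\ge c_*\tau/2$. By (5), $\max(1,\|w_j^t\|)\le C(1+\|a_j\|)$, and (11) follows.

Now suppose that $\tau>\tau_*$. The steps $k<t$ with $\tau_k\le\tau_*$ have total length at least $\tau_*$. By (9) and Cauchy–Schwarz, each of them has $\langle\|U_j^k\|^2\rangle\ge c$. Since $L(W_0)\le\ell(0)+C\delta$, (10) gives $L(W_t)\le\ell(0)-c'$ for a constant $c'>0$. Convexity gives $\ell(z)\ge\ell(0)-r_*^\top z$, so
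$$\Big\langle\alpha_j\,\frac1n\sum_i\sigma(z_i^\top w_j^t)\Big\rangle\ge c' .$$
As $n\ge C_0d$, Step 1 yields $\langle|\alpha_j|\,|\mathbb E_z\sigma(z^\top w_j^t)|\rangle\ge c'/2$.

For fixed $w$, the function $s\mapsto\mathbb E\sigma(s+g_1^\top w)$ vanishes at $0$. Its derivative is at most $\min(\|\sigma'\|_\infty,K\|\sigma'\|_{L^1}/\|w\|)$. Taking $s=\nu^\top w$ shows that $|\mathbb E_z\sigma(z^\top w_j^t)|\le C\rho_j$, which proves (11).

**Step 4: a constant fraction of neurons.** We have $\rho_j\le\min(1,|\xi^\top w_j^0|+C\tau\|a_j\|)$, so $\langle\rho_j^4\rangle\le C\bar\tau^4$. Let $p$ be the fraction of neurons with $\rho_j>\theta\bar\tau$. By (11) and Hölder's inequality,
$$c\bar\tau\le\theta\bar\tau\langle B_j\rangle+\langle B_j^2\rangle^{1/2}\langle\rho_j^4\rangle^{1/4}p^{1/4}.$$
For a small constant $\theta$, this gives $p\ge c$.

By Cauchy–Schwarz and (10), $\langle\|w_j^t-w_j^0\|^2\rangle\le2\tau L(W_0)\le C\tau$. Markov's inequality shows that at least half of these $pN$ neurons also satisfy $\|w_j^t\|\le C\sqrt{1+\tau}$. Exchangeability completes the proof. ∎

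## E PROOF OF LEMMA 3.4

**Smoothness.** Let $\Psi$ be one of $\Psi^{\mathcal A},\Psi_-,\Psi_+$, for any activation in Assumption 2.1. We claim that $(s_0,s)\mapsto\Psi(s_0,\Lambda s)$ and its first two derivatives are bounded by $C$, whatever the size of $w^t$.

Each $\Psi$ is a polynomial in terms $\mathbb E\varphi_0(s_0+Z_0)\varphi_1(\Lambda s+Z_1)$ with $\varphi_i\in\{1,\sigma,\sigma^2\}$. If $\Lambda=1$, differentiate under the expectation. Otherwise write $Z_1=\Lambda G$ and $Z_0=bG+b'G'$, with $G,G'$ independent standard normals and $b^2\le K$. With $\phi$ the standard normal density, the term equals
$$\mathbb E_{G'}\int\varphi_1(\Lambda z)\,\varphi_0\big(s_0+b(z-s)+b'G'\big)\,\phi(z-s)\,dz .$$
Derivatives now fall only on $\varphi_0$ and $\phi$, which proves the claim. Hence, for $h=(h_0,h_1)$,
$$|\Psi(h_0,s+\Lambda h_1)-\Psi(0,s)|\le C\|h\|. \tag{12}$$
If $\sigma$ is odd, then $\Psi$ is even, so its gradient vanishes at the origin. Then
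$$|\Psi(h_0,s+\Lambda h_1)-\Psi(0,s)|\le C\|h\|\big(\sqrt{q(s)}+\|h\|\big),\qquad|\Psi(0,s)-\Psi(0,0)|\le Cq(s). \tag{13}$$
These inequalities pass to $\min(\Psi_-,\Psi_+)$. The second one gives both upper bounds of the lemma.

**Alignment.** Let $\psi(s)=\mathbb E\sigma(s+Z_1)$, so that $\Phi^{\mathcal A}=\psi^2$. The function $\psi$ is odd and strictly increasing. For $0\le s\le\Lambda$,
$$\psi'(s)\ge\sigma'(2)\,\mathbb P(|s+Z_1|\le2)\ge c/\Lambda .$$
Hence $\psi(s)^2\ge cq(s)$.

**Elasticity: the square term.** Put $M(s)=\mathbb E\sigma(s+Z_1)^2$ and $\chi(s)=\mathbb E\sigma(Z_0)\sigma(s+Z_1)$. Then
$$\Phi^{\mathcal E}=M+\mathbb E\sigma(Z_0)^2-2\chi,\qquad\Phi^{\mathcal E^\pm}=M+\mathbb E\sigma(Z_0)^2-2|\chi| .$$
Let $v=Q_{11}$, and let $p_v$ be the $\mathcal N(0,v)$ density. For $s,v>0$,
$$M'(s)=\int_0^\infty(\sigma^2)'(z)\,p_v(z-s)\big(1-e^{-2zs/v}\big)\,dz>0 .$$
We have $(\sigma^2)'(z)\ge cz$ on $[0,2]$. For $0<s\le\Lambda$, this gives $M'(s)\ge cs/\Lambda^3$ in each of three cases.

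- If $v\ge1$, integrate over $z\in[1,2]$. There $p_v(z-s)\ge c/\Lambda$ and $1-e^{-2zs/v}\ge cs/\Lambda^2$.
- If $0<v<1$, integrate over $z-s\in[\sqrt v/2,\sqrt v]$. This range has constant Gaussian mass, and on it $z(1-e^{-2zs/v})\ge c\min(z,z^2s/v)\ge cs$.
- If $v=0$, then $M'(s)=(\sigma^2)'(s)\ge cs$.

So $M$ is even and strictly increasing in $|s|$, and $M(s)-M(0)\ge cq(s)/\Lambda$.

**Elasticity: the cross term.** Let $Z^\theta$ be a centered Gaussian pair with the variances of $Z$ and covariance $\theta Q_{01}$. Since $\mathbb E\sigma(Z_0)=0$, Price's formula gives
$$\chi(s)=Q_{01}\int_0^1\mathbb E\big[\sigma'(Z_0^\theta)\,\sigma'(s+Z_1^\theta)\big]\,d\theta .$$
The superlevel sets of $\sigma'$ are symmetric intervals. So the integrand is a nonnegative mixture of probabilities that $Z^\theta+(0,s)$ lies in a centered rectangle. By Anderson's inequality, it is nonincreasing in $|s|$. Thus $|\chi|$ is even and nonincreasing in $|s|$, and $\chi$ has the sign of $Q_{01}$. The remaining claims follow. ∎

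## F PROOFS FOR SECTION 4

*Proof of Theorems 4.2 and 4.3.* Put $h_0=\mu^\top w^0$ and $h_1=(\mu^\top w^t-mu)/\Lambda$. We have $\Lambda\asymp\max(1,\|w^t\|)$. So $\mathbb E\|h\|^2\le C\varepsilon^2$, either by Proposition 3.2 or because $h_1=0$ when $\mu$ is a multiple of $\xi$.

**(a)** Combine (2) with (12) at $s=mu$.

**(b)** Lemma 3.4 gives $\mathbb Eq(mu)\asymp A_t(m)$. The error bounds then follow from (2), (13) and Cauchy–Schwarz. Lemma 3.4 also gives evenness and monotonicity, and the monotonicity is strict if $\mathbb P(u\ne0)>0$. To check this, note that the right side of (5) is below $1/2$ with positive probability, because $a$ can be arbitrarily small. Independently, $\xi^\top w^0>1/2$ with positive probability.

**(c)** By (5) and $\tau\ge\delta$, we have $\mathbb Eu^4\le C\tau^4$. Also $|u|\le C\Lambda$. Therefore
$$\mathbb Eq(mu)\le\big(\mathbb Eq(mu)^2\big)^{1/2}\le C\min\{1,\bar\tau^2m^2\}. \tag{14}$$
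On the event of Proposition 3.3, $q(mu)\ge c\min\{1,\bar\tau^2m^2\}$ and $\Lambda\le C\sqrt{1+\tau}$. Taking expectations in Lemma 3.4 proves part (c) of both theorems.

**(d)** Let $\pi_t=\mathbb P(Q_{01}<0)$. Lemma 3.4 gives $0\le E_t-E_t^\pm\le C\pi_t$. Since $Q_{01}\ge K^{-1}-K\|w^t-w^0\|$, Markov's inequality and (5) give $\pi_t\le C_p\tau^p$.

By (13) and (14), the increments $E_t(m)-E_t(0)$ and $E_t^\pm(m)-E_t^\pm(0)$ differ by at most
$$C\,\mathbb E[q(mu)\mathbf 1_{Q_{01}<0}]\le C\sqrt{\pi_t}\,A_t(m).$$
For $\tau\le c$, this is at most half of the lower bound in (c). ∎

*Proof of Theorem 4.4.* Put $s_*=\beta_t(a)^\top\mu$ and $h_0=\mu^\top w^0$, and write $\mu^\top w^t=s_*+h_0+h_1$. Let $\Psi$ be one of $\Psi^{\mathcal A},\Psi_-,\Psi_+$. By Assumption 2.1 and $\|\Sigma\|\le K$, its gradient in $(s_0,s_1)$ is bounded and is $C$-Lipschitz in $(s_0,s_1,w^t)$. Hence
$$\Psi(h_0,s_*+h_0+h_1)-\Psi(0,s_*)=J h_0+O\Big(|h_1|+|h_0|\big(|h_0|+|s_*|+\|w^t-w^0\|\big)\Big).$$
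Here $J$ is $(\partial_{s_0}+\partial_{s_1})\Psi(0,0)$ computed with $w^0$ in place of $w^t$. It is an even function of $w^0$, so $\mathbb E[Jh_0]=0$. If $\sigma$ is odd, then $J=0$, and the expansion passes to $\min(\Psi_-,\Psi_+)$.

The $L^2$ norms of $h_0$, $s_*$ and $\|w^t-w^0\|$ are at most $\delta\|\mu\|$, $C\tau\|\mu\|$ and $C\tau$. Proposition 3.1 bounds that of $h_1$ by $C_T\tau\delta\|\mu\|$. Taking expectations proves (4), and Lemma 3.4 gives the monotonicity.

Now let $t=1$ and let $\sigma$ be a sigmoid, so that $s_*=\tau\alpha\tilde\beta^\top\mu$. The event $\{|\alpha|\ge c,\ \Lambda\le C_T\}$ has probability at least $1/2$, and $\mathbb E\alpha^2\le C$. Lemma 3.4 therefore gives the stated order of the increments for $\mathcal A$ and $\mathcal E^\pm$.

To pass to $\mathcal E$, write
$$Q_{01}-Q_{00}=\tau\,(w^0)^\top\Sigma\,U(w^0,a,r_*)+(w^0)^\top\Sigma(w^1-\omega^1).$$
The first term is odd in $w^0$ and is $C\tau\|a\|$-Lipschitz on the sphere. By the Poincaré inequality and (8), the sum has second moment at most $C_T\tau^2\delta^2$. Since $Q_{00}\ge1/K$, we get $\mathbb P(Q_{01}<0)\le C_T\delta^2$. So replacing $\Phi^{\mathcal E}$ by $\Phi^{\mathcal E^\pm}$ stays within the error (4). ∎

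## G PROOFS FOR SECTION 5

*Proof of Proposition 5.1.* Let $\psi_v(s)=\mathbb E\sigma(s+\sqrt vG)$ with $G$ standard normal. Then $\mathcal A_t(\mu)=\mathbb E\psi_v(\mu^\top w^t)^2$, where $v=(w^t)^\top\Sigma w^t$.

(i) For $s,v>0$, we have $\psi_v(s)>0$ and
$$2\,\partial_v\psi_v(s)=\psi_v''(s)=\int_0^\infty\sigma''(z)\big(p_v(z-s)-p_v(z+s)\big)dz<0. \tag{15}$$
Since $\psi_v$ is odd, $\psi_v(s)^2$ is nonincreasing in $v$ for every $s$.

(ii) Here $\psi_v(s)=s(1+2v)^{-3/2}e^{-s^2/(1+2v)}$. As in Appendix F, $\mathbb P(u\ne0)>0$. So $\mathcal A_t(m\xi)$ is zero at $m=0$ and positive for $m>0$. By dominated convergence, it tends to zero as $m\to\infty$. ∎

*Proof of Proposition 5.2.* Consider any sequence with $d,N,n/d\to\infty$. Write $\simeq$ when a difference tends to zero in probability, in $\|\cdot\|$ for weights and in $\|\cdot\|_n$ for outputs. All these quantities have bounded moments of every order, so such approximations can be substituted through (6) and (7).

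Let $\zeta\sim\mathcal N(1,1)$ and $G,G'\sim\mathcal N(0,1)$ be independent, and put $z_i=y_ix_i$. For bounded continuous $\varphi$, conditionally on $(w^0,a)$,
$$\frac1n\sum_i\varphi(\xi^\top z_i,z_i^\top w^0)\,z_i\simeq\mathbb E[\varphi(\zeta,G)\zeta]\,\xi+\mathbb E[\varphi(\zeta,G)G]\,w^0. \tag{16}$$
Indeed, the left side has total variance $O(d/n)$, its mean lies in the span of $\xi$ and $w^0$, and $\xi^\top w^0\to0$.

**First step.** Let $\psi=\psi_1$, and note that $0<\psi'\le1$ and $\alpha\sim\mathcal N(0,2)$. Since $r^0\simeq r_*=(1,-1)$, (16) gives $w^1\simeq w^0+u_1\xi$ with $u_1=\psi'(0)\alpha/2$. By the law of large numbers over neurons and $\|z_i\|^2/d\to1$,
$$f_1(z_i)\simeq r_*H(\xi^\top z_i),\qquad H(s)=\tfrac12\mathbb E_\alpha[\alpha\,\psi(u_1s)].$$

The function $H$ is odd, and $H(s)\le\min(s/2,\pi^{-1/2})<\tanh s$ for $s>0$. So every odd function $k$ of at most linear growth that is positive on $(0,\infty)$ satisfies
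$$\mathbb E[(1-H(\zeta))k(\zeta)]=2e^{-1/2}\int_0^\infty k(s)\big(\sinh s-H(s)\cosh s\big)\phi(s)\,ds>0. \tag{17}$$

**Second step.** By (16) and Gaussian integration by parts,
$$w^2\simeq(1+\gamma_1\lambda)w^0+(u_1+\gamma_1b)\xi,$$
where
$$b=\alpha\,\mathbb E_\zeta[(1-H(\zeta))\,\zeta\,\psi'(u_1\zeta)],\qquad\lambda=\alpha\,\mathbb E_\zeta[(1-H(\zeta))\,\psi''(u_1\zeta)].$$
Apply (17) to $k(s)=s\psi'(u_1s)$ and, using (15), to $k(s)=-\alpha\psi''(u_1s)$. This shows that $b\ne0$ and $\lambda<0$ almost surely.

**Scores.** For $x\sim\mathcal N(m\xi,I)$, the pair $(x^\top w^0,x^\top\xi)$ converges in law to $(G,m+G')$. Take the limit along the sequence, and then let $\gamma_1\to\infty$. With $Y=\operatorname{sign}(\lambda G+b(m+G'))$, bounded convergence gives
$$\mathcal E_2(m\xi)\to1+\mathbb E\sigma(G)^2-2\,\mathbb E[\sigma(G)Y],\qquad\mathcal A_2(m\xi)\to\mathbb E\big(\mathbb E[Y\mid\alpha]\big)^2 .$$

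At $m=0$, we have $\mathbb E[\sigma(G)Y]<0$ because $\lambda<0$, and $\mathcal A_2(0)=0$. As $m\to\infty$, $Y\to\operatorname{sign}b$, so $\mathbb E[\sigma(G)Y]\to0$ and the limiting Alignment tends to $1$.

Fix a large $m$ and then a large $\gamma_1$. Both claimed inequalities now hold eventually along every sequence with $d,N,n/d\to\infty$. Hence they hold whenever these three quantities exceed some constant $C_1$. ∎
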